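# Ordering Adjustment for Bipartite Ranking Fairness: Conditional Lower Bounds with an Exponent Quadratic in the Number of Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Post-processing is a common way to reduce the disparity of a ranking model. The method xOrder of Cui et al. interleaves the ranked lists of $K$ groups, each of size $N$, to maximize AUC minus a multiple of the largest pairwise xAUC disparity. It is a dynamic program with $O(N^K)$ cells. We ask whether it can be made optimal at a similar cost, and give three obstacles that hold for every fixed positive trade-off parameter.

First, the problem is NP-hard when $K$ is part of the input, and under the Satisfiability Hypothesis it has no $N^{O(K^{2-\varepsilon})}$-time algorithm. Second, for any fixed $K\ge2$, an $O(N^{K(K-1)-\varepsilon})$-time algorithm would solve Subset Sum with $n$ items and target $T$ in time $T^{1-\varepsilon'}\mathrm{poly}(n)$. Third, without any hypothesis, an exact dynamic program that prunes partial orderings using only class sizes and the labels already placed, as xOrder does, must store $\Omega(N^{K(K-1)})$ of them for fixed $K$. The hard inputs have balanced labels, and for such inputs time $O(N^{K^2})$ suffices. The last two bounds extend to additive error $\eta$ with exponent $K(K-1)/2$ in $1/\eta$, and we attain this exponent up to $O(K)$.

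## 1 Introduction

Risk scores are used to prioritize patients, borrowers and defendants, and their errors may fall unevenly on protected groups. Kallus and Zhou [3] measure this by xAUC, the probability that a positive instance of one group is ranked above a negative instance of another.

Cui et al. [1], [2] observed that utility and disparity depend only on how the groups' ranked lists are interleaved. Their method xOrder searches for a good interleaving on a lattice and keeps one partial ordering per cell. For $K$ groups they propose K-D xOrder, with time $O(N^K)$, and iterative xOrder, with time $O(K^2N^2)$. Their guarantees concern two groups and cover the trade-off parameters $\lambda=0$ and $\lambda\to\infty$, as well as a signed disparity. The cost of optimizing the stated objective for $0<\lambda<\infty$ is left open.

We show that this cost is governed by the number of *pairs* of groups. Our results are as follows, for any fixed rational $\lambda>0$:

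- when $K$ is part of the input, the problem is NP-hard, and the Satisfiability Hypothesis excludes time $N^{O(K^{2-\varepsilon})}$, hence both running times above (Theorem 1);
- for each fixed $K\ge2$, any exponent below $K(K-1)$ would give a Subset Sum algorithm with time $T^{1-\varepsilon}\mathrm{poly}(n)$ (Theorem 2);
- for fixed $K$, the exponent $K(K-1)$ is necessary unconditionally in a class of dynamic programs that contains K-D xOrder (Theorem 3);
- for fixed $K$, the last two bounds and their approximate versions are within $O(K)$ of exponents attained by algorithms (Theorem 4).

Section 2 reviews earlier work and Section 3 formulates the problem. Section 4 states the lower bounds and Section 5 the algorithms. Sections 6 and 7 discuss the scope and conclude. All proofs are in the Appendix.

## 2 Related Works

**Ranking fairness.** Pairwise fairness criteria are studied in [3]–[6], and FairPOT [7] is a more recent post-processing method for xAUC. Celis et al. [8] study rankings with bounds on group counts in every prefix. Their problem is NP-hard for overlapping groups but polynomial for disjoint ones, whereas our groups are disjoint. Ferrara et al. [9] exactly minimize the Kemeny distance under a single pairwise parity constraint. We know of no earlier running-time lower bound for the objective of [1].

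**Lower bounds for dynamic programming.** The closest results in spirit are those of Abboud et al. [10] for Subset Sum and of Bringmann, Dürr and Węgrzycki [11] for bin packing and scheduling. They assume the Exponential Time Hypothesis or its strong form, which have since been refuted (see [12]). We use neither.

Theorem 1 uses the *Satisfiability Hypothesis* (SH) of Stearns and Hunt [13], which remains plausible [12]: for no $\varepsilon>0$ can 3SAT formulas with $s$ variables and clauses be decided in time $2^{O(s^{1-\varepsilon})}$. Theorem 2 is stated as a reduction. Subset Sum is solvable in time near-linear in $n+T$ [14], and almost linear in $n$ plus the largest item [15], but to our knowledge no $T^{1-\varepsilon}\mathrm{poly}(n)$ algorithm is known.

**Techniques.** Our blocks are modeled on Sidney's decomposition for scheduling with precedence constraints [16]. We reduce the number of groups by harmonious coloring [17], which was used for a similar purpose in [18]. The approximation algorithm uses divide-and-conquer rounding familiar from knapsack problems [19].

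## 3 Bipartite Ranking Fairness Problem

### 3.1 Notations

Each group $a\in\{1,\dots,K\}$ is a list of at most $N$ binary labels, read from the highest score down. It has $n_1^a\ge1$ positives and $n_0^a\ge1$ negatives. An *ordering* $o$ is an interleaving of the lists that preserves the order within each.

Let $M_{ab}(o)$ count the *misranked pairs* in which a positive of $a$ lies below a negative of $b$. Then
$$\mathrm{xAUC}(a,b)=1-\frac{M_{ab}}{n_1^an_0^b},\qquad \mathrm{AUC}=1-\frac{\sum_{a,b}M_{ab}}{\sum_{a,b}n_1^an_0^b}.$$
We write $P=K(K-1)/2$ and use $\|\cdot\|$ for the maximum norm.

### 3.2 Disparity with Multiple Protected Groups

The objective of [1] is to maximize
$$J(o)=\mathrm{AUC}(o)-\lambda\max_{a<b}|\mathrm{xAUC}(a,b)-\mathrm{xAUC}(b,a)|.$$
Throughout, $\lambda>0$ is a fixed rational. An ordering has *error* at most $\eta$ if its value is within $\eta$ of the maximum.

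An input is *balanced* if $n_1^a=n_0^a=\nu:=N/2$ for all $a$. Define $D(o)\in\mathbb Z^P$ by $D_{ab}=M_{ba}-M_{ab}$ for $a<b$. Let $\mathrm{ex}(o)$ be the number of misranked pairs minus its minimum over all orderings. On a balanced input,
$$\mathrm{loss}(o):=\max_{o''}\mathrm{AUC}(o'')-J(o)=\frac{\mathrm{ex}(o)/K^2+\lambda\|D(o)\|}{\nu^2}.\tag{1}$$

### 3.3 Problem Formulation

Our constructions turn the maximization of $J$ into a problem of breaking ties.

**Definition 1 (Block input).** A *block* $x$ of integer *weight* $w_x\ge1$ and *level* $\rho_x\ge1$ consists of $w_x$ negatives followed by $\rho_xw_x$ positives. Its *pivot* is its last negative. In a *block input*, each group consists of padding positives, then blocks of nonincreasing level, then padding negatives. The blocks of one level form a *round*. An ordering is *sorted* if it lists all padding positives, then whole blocks by nonincreasing level, then all padding negatives.

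A sorted ordering chooses an order $L_g$ for each round $g$, of level $\rho_g$. Its disparity vector is
$$D=c+\sum_g\rho_gD_g(L_g),\qquad D_g(L)_{ab}=\sum_{x\in a,\ y\in b}\pm w_xw_y.\tag{2}$$
The last sum runs over the blocks of round $g$, with sign $+$ when $x$ is above $y$. The constant $c$ collects the terms $\pm\min(\rho_x,\rho_y)w_xw_y$ from blocks of different levels.

The first proposition shows that leaving the sorted orderings cannot remove a disparity cheaply.

**Proposition 1.** *In a balanced block input with levels at most $\bar\rho$, every sorted ordering maximizes AUC. Given any ordering $o$, let $o'$ be a sorted ordering that arranges each round by the order of its pivots in $o$. Then*
$$\mathrm{loss}(o)\ge\kappa\|D(o')\|/\nu^2,\qquad \kappa=\min\{\lambda,\,1/(3\bar\rho K^2)\}.$$
*If $o$ puts the pivot of $x$ above that of a block $y$ of higher level, then $\mathrm{ex}(o)\ge w_xw_y$.*

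The second lets us replace the target $D=0$ by any vector, at a cost in size proportional to the square root of its norm. Put $\ell=20P$ and $R=16\ell^3$. A *core* is a block input without padding whose levels all exceed $2R$.

**Proposition 2.** *Take a core, a vector $\tau\in\mathbb Z^P$, and an integer $W$ that is at least the total weight and at least $\sqrt{\|\tau\|}$. One can efficiently append blocks at distinct levels not exceeding $2R$ so that every choice of the orders $L_g$ gives*
$$\|D^{\rm new}-(D^{\rm core}-\tau)\|\le2R.$$
*The new total weight is at most $33\ell^2W$. For given $W$, the numbers of positives and negatives added to each group do not depend on $\tau$.*

Both propositions are proved in Appendix A.

## 4 Lower Bounds

### 4.1 A Growing Number of Protected Groups

**Theorem 1.** *When $K$ is part of the input, maximizing $J$ on balanced inputs is NP-hard. Under SH, it cannot be done in time $N^{O(K^{2-\varepsilon})}$ for any $\varepsilon>0$.*

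The proof is in Appendix B. Three tied blocks can realize every pattern of pairwise comparisons except the two cycles, so they act as a not-all-equal clause. Since the information is carried by pairs of groups, $O(\sqrt s)$ groups can hold a formula of size $s$.

### 4.2 A Fixed Number of Protected Groups

**Theorem 2.** *Fix $K\ge2$, $\theta\in(0,2]$ and $1\le\gamma<\theta P$. Suppose an algorithm finds, on every balanced input, an ordering of error at most $N^{-\theta}$ in time $O(N^\gamma)$. Then Subset Sum with $n$ items and target $T$ can be solved in time $T^{\gamma/(\theta P)}\mathrm{poly}(n)$.*

The proof is in Appendix C. If Subset Sum has no $T^{1-\varepsilon}\mathrm{poly}(n)$ algorithm, the theorem has three consequences.

- Exact optimization needs exponent at least $K(K-1)$, which exceeds that of K-D xOrder for every $K\ge3$.
- Even error $N^{-1/2}$, the scale of sampling noise, needs exponent at least $K(K-1)/4$, which exceeds $K$ for $K\ge6$.
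- A scheme achieving error $\eta$ in time $O(N+\eta^{-\beta})$ needs $\beta\ge P$, as is seen by taking $\eta=N^{-2}$.

### 4.3 Lattice Programs

A natural repair of xOrder is to keep several partial orderings per cell, or to choose them more carefully.

**Definition 2 (Lattice program).** At each cell $(i_1,\dots,i_K)$, a *lattice program* stores a set of orderings of the first $i_a$ instances of each group $a$. Every nonempty stored ordering extends a stored ordering by one instance. The set at a cell may be any function of the cell, the class sizes, and the labels of the instances that the cell covers. The output is an ordering stored at the last cell.

The value function of xOrder sees unplaced instances only through their class counts. Thus xOrder and K-D xOrder are lattice programs with one ordering per cell.

**Theorem 3.** *Fix $K\ge2$. A lattice program with error at most $\eta\ge0$ on all balanced inputs of size $N$ stores $\Omega\big((N^{-2}+\eta)^{-P}\big)$ orderings in total on some such input.*

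The proof is in Appendix D. For $K\ge3$, it follows that every rule for keeping one ordering per cell has worst-case error $\Omega(N^{-2/(K-1)})$.

## 5 Algorithm

The following upper bounds show that the leading terms of our exponents cannot be raised.

**Theorem 4.** *Fix $K\ge2$.*

*(a) On balanced inputs, a lattice program maximizes $J$ with $O(N^{K(K-1)})$ orderings per cell, in time $O(N^{K^2})$. On arbitrary inputs, time $N^{O(K^2)}$ suffices.*

*(b) On arbitrary inputs, error $\eta\in(0,1/2)$ can be achieved in time $O(N)+\tilde O(\eta^{-P-3K-1})$.*

Here $\tilde O$ hides powers of $\log(1/\eta)$. The proof is in Appendix E.

## 6 Discussion

**Each goal alone is easy.** Maximizing AUC is the scheduling of chains to minimize weighted completion time [16]. On balanced inputs, zero disparity is also easy. Cut group $a$ into equal halves $u_a$ and $v_a$. The number $e_a$ of negatives in $u_a$ equals the number of positives in $v_a$, so the ordering $u_1\cdots u_Kv_K\cdots v_1$ has $M_{ab}=M_{ba}=e_a\nu$ for $a<b$. The difficulty lies in combining the two goals.

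**Scope.** Our bounds are asymptotic worst-case statements about xAUC, and they do not conflict with the experiments of [1]. The degree of $\mathrm{poly}(n)$ in Theorem 2 grows rapidly with $K$. On balanced inputs, a gap remains between the exponents $K^2-K$ and $K^2$.

## 7 Conclusion

The lattice of xOrder has one dimension per group, while its objective involves one quantity per pair of groups. For fixed $K$, exact lattice programs must therefore store $\Omega(N^{K(K-1)})$ orderings. General exact algorithms need the same exponent unless Subset Sum admits a polynomial improvement in its dependence on the target.

## Appendix A: Block Inputs

**Proof of Proposition 1.** Take blocks $x,y$ of different groups, with the pivot of $x$ above that of $y$. All negatives of $x$ precede all positives of $y$. The two blocks therefore produce $\rho_yw_xw_y+r$ misranked pairs, where $r$ counts the pairs with a negative of $y$ above a positive of $x$. Write this number as $\mu+e$, where $\mu=\min(\rho_x,\rho_y)w_xw_y$ and $e\ge0$.

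A sorted ordering has every $e=0$ and no misranked pair involving padding. Since within-group counts are constant, it maximizes AUC. It follows that $\mathrm{ex}(o)$ is the sum of all $e$ plus the number of misranked pairs involving padding.

Now compare the contributions of $x,y$ to $D(o)$ and $D(o')$.

- If $\rho_x\ge\rho_y$, then $o'$ puts $x$ above $y$, and the contributions differ by $r=e$.
- If $\rho_x<\rho_y$, then $e\ge w_xw_y$, which proves the last claim. The contributions differ by at most $2\mu+e\le3\bar\rho e$.

A misranked pair involving padding changes one coordinate by one. Hence $\|D(o')\|\le\|D(o)\|+3\bar\rho\,\mathrm{ex}(o)$, and (1) gives the bound on the loss. ∎

**Proof of Proposition 2.** Let $H=16\ell W$. Divide the levels $R+1,\dots,R+10P$ into $2P$ *modules* of five consecutive levels, two for each pair $a<b$. In a module centered at $\rho$, give $a$ blocks of weight $3H$ at levels $\rho+2,\rho,\rho-2$. Give $b$ a block of weight $Z$ at level $\rho+1$, where $Z=H$ in one of the two modules and $Z=1$ in the other.

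For every block at level $R+j$, add a twin of the same group and weight at level $R+\ell+1-j$. The added weight is at most $2\ell H$, so the total is at most $33\ell^2W$.

The new blocks add a constant vector $e$ to $D$. Two new blocks at levels $R+j,R+j'$ contribute $\pm(R+\min(j,j'))ww'$. Passing to twins reverses the sign, so the terms containing $R$ cancel. Adding the terms between new blocks and the core, we get
$$\|e\|\le\ell(2\ell H)^2+2R\cdot2\ell HW=RH^2/2.$$
It remains to add $z=-\tau-e$, which satisfies $\|z\|\le RH^2$.

In one module, change the three weights of $a$ by $(h,-2h,h)$ with $|h|\le H$, leaving the twins unchanged. Weights stay positive, and the numbers of positives and negatives are preserved. Against a block outside the module, the coefficient $\pm\min(\rho_x,\rho_y)$ is affine in $\rho_x$, so this change has no effect. Against the block of $b$ inside the module, it changes $D_{ab}$ by
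$$\big((\rho+1)+2\rho-(\rho-2)\big)Zh=(2\rho+3)Zh,\qquad 2R\le2\rho+3\le3R.$$
The modules thus act independently. Choosing the nearest integer $h$ in the module with $Z=H$ matches $z_{ab}$ to within $3RH/2$. The module with $Z=1$ then matches it to within $2R$. Both choices satisfy $|h|\le H$. ∎

The two reductions use these propositions through the following lemma. Put
$$G(\alpha)=\big\lceil 2R+(\lambda(\alpha+2R)+2)/\kappa\big\rceil,$$
so that $\alpha\le G(\alpha)\le(\alpha+1)\,\mathrm{poly}(K,\bar\rho)$.

**Lemma 1.** *Take a core with levels at most $\bar\rho$, and $\tau,W$ as in Proposition 2. Let $\nu_0=33\ell^2\bar\rho W$. For any integer $S\ge1$ one can build a balanced input with $N=2S\nu_0$ on which the loss of any ordering of error at most $\nu_0^{-2}$ distinguishes the following cases:*

*(yes) some sorted ordering of the core has $\|D-\tau\|\le\alpha$;*

*(no) every sorted ordering of the core has $\|D-\tau\|\ge G(\alpha)$.*

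**Proof.** Apply Proposition 2, multiply all weights by $S$, and pad each class to size $S\nu_0$. The vectors $D$ of sorted orderings are multiplied by $S^2$. In the first case, some sorted ordering has loss at most $\lambda(\alpha+2R)/\nu_0^2$. In the second, Proposition 1 shows that every ordering has loss at least $(\lambda(\alpha+2R)+2)/\nu_0^2$. The loss is computable because any sorted ordering gives the maximum AUC. ∎

## Appendix B: Proof of Theorem 1

The standard reduction turns a 3SAT formula of size $s$ into a not-all-equal 3SAT formula of size $O(s)$, with three distinct variables in each clause. We first build rounds for which $\sum_gD_g(L_g)=0$ is solvable exactly when this formula is satisfiable. A *triangle* is a round of three unit-weight blocks from distinct groups.

**Clauses.** Each clause gets a triangle on three new groups $c_1,c_2,c_3$. Its $j$th literal is read as true when $c_j$ is above $c_{j+1}$, with indices modulo 3. The six orders give exactly the six not-all-equal patterns. The *arc* of this occurrence is $(c_j,c_{j+1})$ for a positive literal and the reverse for a negated one. The variable is then read as true when the first group of the arc is above the second.

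**Links.** To link arcs $(a,b)$ and $(c,d)$ on four distinct groups, add two triangles on $\{a,b,d\}$ and two on $\{a,c,d\}$. For every two consecutive occurrences of a variable, create an arc on two new groups and link it to the arcs of both occurrences. In each link, the pairs $\{b,d\}$ and $\{a,c\}$ lie in exactly two triangles. Call these pairs *opposed*.

For every other pair of groups that lies in $r\ge1$ triangles, add a round with one block from each of the two groups, of weights $r$ and $1$.

**Correctness.** The coordinate of an opposed pair vanishes exactly when its two triangles order it in opposite ways. Any other pair in use has coordinate $\pm r$ plus a sum of $r$ signs. This vanishes exactly when all its triangles agree and the extra round takes the opposite order.

Suppose all coordinates vanish. The two triangles on $\{a,b,d\}$ agree on $\{a,b\}$ and $\{a,d\}$ but disagree on $\{b,d\}$. So $a$ is not between $b$ and $d$. Likewise $d$ is not between $a$ and $c$. Hence
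$$a\text{ above }b\iff a\text{ above }d\iff c\text{ above }d.$$
All occurrences of a variable therefore agree, and the formula is satisfied.

Conversely, take a satisfying assignment, and order all arcs and all pairs $(a,d)$ accordingly. Each clause triangle is acyclic, and each opposed pair can be ordered both ways. The extra rounds then cancel the remaining coordinates.

**Merging groups.** Join two groups if they share a round. The resulting graph has $k=O(s)$ vertices and bounded degree. Color it greedily, and at each vertex exclude:

- colors already used $\lceil\sqrt k\rceil$ times;
- colors used within distance two;
- colors already joined by an edge to the color of one of its neighbors.

Only $O(\sqrt k)$ colors are excluded at each step. We obtain a proper coloring with $K=O(\sqrt s)$ colors in which each pair of colors appears on at most one edge. Merging each color class into one group leaves the equations $\sum_gD_g=0$ unchanged.

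**Levels.** Put round $g$ at level $\rho_g=2R+g$, and multiply its weights by $\lfloor U/\sqrt{\rho_g}\rfloor$ for a large integer $U$. Each pair of groups lies in $O(1)$ rounds, whose original weights are $O(1)$. In terms of the original vectors $D_g$, equation (2) gives
$$\Big\|D-c-U^2\sum_gD_g\Big\|\le\alpha,\qquad \alpha=O(\sqrt{\bar\rho}\,U).$$
Choose $U=\mathrm{poly}(s)$ with $U^2-\alpha\ge G(\alpha)$. Lemma 1, with $\tau=c$ and $S=1$, gives a polynomial-time reduction with $N=\mathrm{poly}(s)$. This proves NP-hardness.

An algorithm with time $N^{O(K^{2-\varepsilon})}$, where we may assume $\varepsilon\le1$, would decide 3SAT in time $2^{O(s^{1-\varepsilon/2}\log s)}$. This contradicts SH. ∎

## Appendix C: Proof of Theorem 2

**Step 1: vectors.** Discard items larger than $T$, and let $V=\lceil(T+1)^{1/P}\rceil$. Write item $g$ in base $V$ as a vector $v_g\in\{0,\dots,V-1\}^P$, with coordinates indexed by pairs of groups. Enumerate the number $r$ of chosen items and the $P-1$ carries, each less than $n$. This leaves $\mathrm{poly}(n)$ questions of the form
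$$\text{is there }I\text{ with }|I|=r\text{ and }\sum_{g\in I}v_g=t\,?\tag{3}$$
Here $t$ is an integer vector with $\|t\|\le nV$. We build a core with one round per item, at level $\rho_g=2R+g$, so $\bar\rho=2R+n$.

**Step 2: a round with two states.** For $k=1,\dots,2P$, define groups $b_k\equiv k$ and $a_k\equiv k+\lceil k/K\rceil\pmod K$. The pairs $(a_k,b_k)$ run through all ordered pairs of distinct groups, and $b_k\ne b_{k+1}$.

Each round has $m=6P$ blocks $x_1,\dots,x_m$. The blocks $x_{3k-2},x_{3k-1},x_{3k}$ belong to $b_k,a_k,b_k$, respectively, and we call $x_{3k-1}$ a *carrier*. Within a group, blocks are listed by index. Consecutive blocks belong to different groups, so the following two orders are allowed:

- $L^1$ is obtained from $x_1,\dots,x_m$ by swapping $x_i,x_{i+1}$ for every odd $i<m$;
- $L^0$ is obtained by doing so for every even $i<m$.

They differ exactly on the pairs $\{x_i,x_{i+1}\}$. Each carrier is above both its neighbors in one order and below both in the other.

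Set
$$B=n+1,\quad C=100nm^2B^{2^m},\quad \omega_i=CB^{2^i},\quad \Omega=2\omega_m,$$
$$\alpha=2n\bar\rho\,\Omega^2,\quad \Gamma=G(\alpha),\quad U=\big\lceil8m\Omega^2\sqrt{n\bar\rho\,\Gamma V}\big\rceil,\quad U_g=\lfloor U/\sqrt{\rho_g}\rfloor.$$
Since $K$ is fixed, $U\le\sqrt V\,\mathrm{poly}(n)$. Let $\Phi(L)$ be the signed count $D_g(L)$ of (2) computed with the weights $B^{2^i}$, and put $f=C^2(\Phi(L^1)-\Phi(L^0))/2$.

In round $g$, block $x_i$ has weight $w_i=U_g\omega_i+u_i$. We take $u_{3k}=\Omega$ if $a_k<b_k$, and $u_i=0$ for every other block that is not a carrier.

**Step 3: writing an item into a round.** Let $F_g=(D_g(L^1)-D_g(L^0))/2$. We choose integers $u_i$ for the carriers, with $|u_i|\le3U_g$, so that
$$\|\rho_gF_g-U^2f-\Gamma v_g\|\le\bar\rho\,\Omega^2.\tag{4}$$

Let $F_g^\circ$ be the value of $F_g$ when all carriers have $u_i=0$. Its coordinates are signed sums of products $w_iw_{i+1}$. Hence $\|F_g^\circ-U_g^2f\|\le m\Omega^2U_g$, and similarly $\|f\|\le m\Omega^2/4$. Also $|U^2/\rho_g-U_g^2|\le3U_g$. So each coordinate $y$ of $(U^2f+\Gamma v_g)/\rho_g-F_g^\circ$ satisfies
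$$|y|\le2m\Omega^2U_g+\Gamma V/\rho_g\le U_g^2.$$

No two carriers are consecutive, and each coordinate of $F_g$ depends on exactly two carriers. Up to signs, which we absorb into their offsets $u,u'$, they add
$$(AU_g+\Omega)u+A'U_gu'$$
to it. Here $A,A'\le\Omega$ are the sums of $\omega_i$ over the two neighbors of each carrier. Choose
$$j'=\Big\lfloor\frac{y}{A'U_g}\Big\rfloor,\quad j=\Big\lfloor\frac{y/A'-U_gj'}{\Omega}\Big\rfloor,\quad u=A'j,\quad u'=j'-Aj.$$
The amount added is $A'(\Omega j+U_gj')$, which is within $\Omega^2$ of $y$. Since $0\le j\le U_g/\Omega$, we have $|u|,|u'|\le3U_g$. This proves (4), and all weights are positive.

Define
$$\tau=c+\sum_g\rho_gD_g(L^0)+2rU^2f+2\Gamma t.$$
Suppose the rounds in a set $I$ of size $r$ use $L^1$ and the others use $L^0$. Then (2) and (4) give
$$\Big\|D-\tau-2\Gamma\Big(\sum_{g\in I}v_g-t\Big)\Big\|\le\alpha.\tag{5}$$
A solution of (3) therefore gives the yes case of Lemma 1.

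**Step 4: only the two states can occur.** Suppose arbitrary orders $L_g$ give $\|D-\tau\|<\Gamma$. In round $g$ we have $|\sqrt{\rho_g}\,w_i-U\omega_i|\le4U$. Thus $\rho_gw_iw_j$ is within $24U^2\omega_m$ of $U^2\omega_i\omega_j$, and for every order $L$,
$$\|\rho_gD_g(L)-U^2C^2\Phi(L)\|\le24m^2U^2\omega_m.$$
Consider the integer vector
$$Y=\sum_g\Phi(L_g)-(n-r)\Phi(L^0)-r\Phi(L^1).$$
By (2) and the definition of $\tau$,
$$U^2C^2\|Y\|\le48nm^2U^2\omega_m+2\Gamma nV+\Gamma\le0.48\,U^2C^2+U^2<U^2C^2.$$
So $Y=0$.

For $x_i,x_j$ in different groups, the number of rounds placing $x_i$ above $x_j$ lies in $\{0,\dots,B-1\}$. The exponents $2^i+2^j$ are distinct for distinct pairs. By uniqueness of base-$B$ expansions, $Y=0$ forces each of these numbers to be the same as for $r$ copies of $L^1$ and $n-r$ copies of $L^0$.

It follows that, in every round, $x_i$ is above $x_j$ whenever $j\ge i+2$. (For blocks of the same group this holds by definition.) Let $e_{g,i}\in\{0,1\}$ indicate that round $g$ places $x_{i+1}$ above $x_i$. Transitivity gives $e_{g,i}+e_{g,i+1}\le1$. On the other hand, $\sum_ge_{g,i}$ equals $r$ for odd $i$ and $n-r$ for even $i$. Summing over $g$ shows that $e_{g,i}+e_{g,i+1}=1$ always holds.

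Each round therefore uses $L^0$ or $L^1$, and exactly $r$ use $L^1$. Now (5) and $\alpha\le\Gamma$ give $\|\sum_{g\in I}v_g-t\|<1$, so (3) is solvable. Thus an unsolvable question gives the no case of Lemma 1.

**Step 5: size.** We may take $W\le\sqrt V\,\mathrm{poly}(n)$, so $\nu_0^2\le T^{1/P}\mathrm{poly}(n)$. Choose the least $S$ with $N=2S\nu_0\ge\nu_0^{2/\theta}$. Then $N^{-\theta}\le\nu_0^{-2}$, and $N\le3\nu_0^{2/\theta}$ because $\theta\le2$.

Writing out the input and evaluating a loss take $O(N)$ time. Each question (3) is therefore answered in time $T^{\gamma/(\theta P)}\mathrm{poly}(n)$. ∎

## Appendix D: Proof of Theorem 3

The constants $c_1,c_2,c_3$ below depend only on $K$ and $\lambda$. Choose $F=\lceil c_1(1+N\sqrt\eta)\rceil$ so that $2\lambda R+\eta\nu^2<\kappa F^2$, and let $q=\lfloor c_2N/F\rfloor$. If $q=0$, the claimed bound is a constant, so assume $q\ge1$.

Build a core on the levels $2R+1,\dots,2R+K+P$. Each of the top $P$ levels is assigned to a pair $a<b$ and holds $q$ blocks of weight $F$ from each of $a$ and $b$. Each of the bottom $K$ levels holds a single *buffer* block of weight $F$, one for each group.

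An interleaving of two lists of length $q$ can have any number of inversions from $0$ to $q^2$. By (2), the sorted orderings therefore realize a set $\mathcal T$ of $(q^2+1)^P$ vectors, at mutual distance at least $4RF^2$.

For each $\tau\in\mathcal T$, apply Proposition 2 with a common $W=c_3Fq$. If $c_2$ is small enough, the result can be padded to a balanced input $I_\tau$ of size $N$. These inputs have the same labels in each group up to the end of its buffer.

Some sorted ordering of $I_\tau$ has loss at most $2\lambda R/\nu^2$. So the output $o_\tau$ of the program satisfies
$$\nu^2\,\mathrm{loss}(o_\tau)<\kappa F^2.\tag{6}$$
Let $\pi_\tau$ be the shortest prefix of $o_\tau$ that contains all pivots of the top $P$ levels. As a prefix of the output, it is stored.

This prefix contains no buffer pivot. Otherwise Proposition 1 would give $\mathrm{ex}(o_\tau)\ge F^2$, contradicting (1) and (6). So $\pi_\tau$ is stored at a cell whose labels are common to all the inputs, and it is stored on every one of them.

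The order of the pivots in $\pi_\tau$ determines a sorted ordering of the core, and hence a vector $\tau'\in\mathcal T$. If $\tau'\ne\tau$, then $\|D(o_\tau')\|\ge4RF^2-2R\ge F^2$, and Proposition 1 contradicts (6). So $\pi_\tau$ determines $\tau$. The program therefore stores at least $(q^2+1)^P=\Omega((N^{-2}+\eta)^{-P})$ distinct orderings. ∎

## Appendix E: Proof of Theorem 4

**(a)** Appending a positive of $a$ increases $M_{ab}$ by the number of negatives of $b$ already placed. Appending a negative changes nothing. These increments depend only on the cell. So it suffices to keep, for each cell and each value of $D$, one partial ordering with the fewest misranked pairs. There are $(N+1)^K$ cells and at most $(2\nu^2+1)^P$ values of $D$. For arbitrary inputs, keep one partial ordering for each matrix $(M_{ab})$.

**(b)** Give an instance of group $a$ and label $y$ the mass $1/n_y^a$. Let $q$ be a sufficiently large integer of order $1/\eta$. In time $O(N)$, cut each group greedily into $O(q)$ consecutive chunks, each a single instance or of mass at most $1/q$.

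Given an ordering, make the chunks of one group contiguous by moving each to its first instance. An instance of another group lies inside the span of at most one of these chunks, so each xAUC changes by at most $1/q$. Doing this for all groups changes $J$ by $O(1/q)$. It is therefore enough to interleave whole chunks.

These interleavings are paths in a lattice with $O(q^K)$ cells. As in (a), the $P$ signed disparities and the cross-group part of $1-\mathrm{AUC}$ are sums of edge vectors in $\mathbb R^{P+1}$. The norm of an edge vector is at most the mass $\mu$ of its chunk. Subdivide that edge into $\lceil q\mu\rceil$ equal edges. After padding with zero edges, we have a layered graph with $O(q^K)$ vertices, depth $2^h=\Theta(q)$, and edge vectors of norm at most $1/q$.

For each dyadic interval of $2^j$ steps and each pair of end vertices, compute the path sums rounded to a grid of mesh $\delta_j=2^j/(hq^2)$. For $j\ge1$, do this by forming the sumset of the two halves for each middle vertex, taking the union, and rounding.

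By induction, the accumulated error is at most $(j+1)\delta_j$, which is $O(1/q)$ for $j=h$. Each set lies in a box with $O(hq)$ grid points per side, so a sumset costs $\tilde O(q^{P+1})$ by the fast Fourier transform. There are $O(q^{3K})$ triples of vertices. Selecting the best final vector and tracing back its summands gives an ordering of error $O(1/q)$, which is at most $\eta$ by the choice of $q$. ∎
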